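# Planning for Diverse Behaviour under Reward Uncertainty: Optimal Memory and Time in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that maximizes expected return in a Markov decision process (MDP) can forget its past and plan in polynomial time. Both properties are lost for objectives that induce diversity by scoring the best of $n$ rollouts under a random reward function, such as the ROSA objective of GX-Chen et al. (2026). The usual repair tracks one running return per reward function, at a cost exponential in their number. We remove the dependence on this number entirely. Every policy can be imitated to accuracy $\varepsilon$, for all suitably bounded reward distributions at once, by a policy that remembers only $O(\varepsilon^{-2}\log n)$ randomly chosen past steps. For an MDP with $Z$ state–action pairs and horizon $H$, this yields a policy gradient algorithm that finds an $\varepsilon$-optimal policy from polynomially many samples in time $H^3Z^{O(\varepsilon^{-2}\log n)}$. The exponent is tight. We prove that $\Theta(\varepsilon^{-2}\log n\log Z)$ bits of memory are necessary and sufficient, and that the running time has a matching lower bound under Gap-ETH. The method also gives a quasi-polynomial algorithm for non-linear multi-objective planning with arbitrarily many objectives. Finally, if the reward functions share no common bound on individual steps, it is NP-hard to improve on the guarantee of ordinary mean-reward planning.

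## 1 Introduction

Much of reinforcement learning (RL) relies on one structural fact. For every policy there is a Markov policy with the same expected return under every reward function (Derman and Strauch, 1966). This is why value functions are indexed by states rather than histories, and why dynamic programming is efficient.

GX-Chen et al. (2026) argue that expected return is the wrong criterion when diverse behaviour is wanted. Their *Randomized Objectives, Set Actions* (ROSA) criterion draws a reward function from a distribution, draws $n$ actions from the policy, and scores the set non-linearly, for example by its best member. They develop this criterion for contextual bandits. In applications such as tool use and scientific search, however, each of the $n$ attempts is a long interaction with a stochastic environment. The objective then depends on the distribution of returns under each reward function, and the structural fact above no longer applies.

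This raises two questions. What must an agent remember in order to respond well to reward uncertainty? How hard is it to compute that response? For a single reward function, running returns are a sufficient memory and an efficient approximation scheme is known (Poiani et al., 2026). For $m$ reward functions the same construction is exponential in $m$. Yet ROSA is meant for populations of users, ensembles of judges and Bayesian posteriors, where $m$ is large or infinite.

In this work we answer both questions, with matching upper and lower bounds. The agent need not track any return. It is enough to keep a small random sample of its own past steps, and this sample can serve as the state for dynamic programming.

Our contributions are the following:

- We prove a distributional counterpart of the Derman–Strauch theorem. The number of remembered steps is independent of the horizon, the state space and the reward distribution (Sec. 3.1).
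- We derive a globally convergent policy gradient algorithm for ROSA+Max in MDPs. For fixed $n$ it is a polynomial-time approximation scheme, and it needs only samples of rewards and transitions (Sec. 3.2).
- We show that its memory is optimal up to a constant factor, and that the exponent in its running time is optimal up to a constant factor under Gap-ETH (Sec. 3.3).
- We extend the scheme to all Lipschitz set functions and to multi-objective RL, and we identify the normalization of rewards at which it breaks down (Sec. 4).

All proofs are in Appendix A.

## 2 Background

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, an initial distribution, transition kernel $P$ and horizon $H$. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $Z=|\mathcal Z|$. A rollout is a sequence $Y=(z_1,\dots,z_H)$ with $z_h=(s_h,a_h)$. A reward function $R:\mathcal Z\to\mathbb R$ assigns it the return $R(Y)=\sum_hR(z_h)$. Policies may be randomized and may use the whole history of the current rollout, but they do not observe $R$.

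Given a distribution $\rho$ over reward functions, a set size $n\ge2$ and a set function $f$, the **ROSA criterion** is

$$
\mathcal J_f(\pi)=\mathbb E_{R\sim\rho}\,\mathbb E_{Y_1,\dots,Y_n\overset{\text{i.i.d.}}{\sim}\pi}\big[f\big(R(Y_1),\dots,R(Y_n)\big)\big].
$$

We write $\mathcal J$ for ROSA+Max, the case $f=\max$, and $\mathcal J^*$ for its supremum over all policies. A policy is *$\varepsilon$-optimal* for a criterion if its value is within $\varepsilon\in(0,1]$ of the supremum.

Except in Section 4.2, we normalize rewards as follows.

**Assumption 2.1 (Envelope).** There is a known function $b:\mathcal Z\to[0,1]$ such that $|R(z)|\le b(z)$ for every reward function under consideration, and $\sum_hb(z_h)\le1$ along every feasible rollout.

The choice $b\equiv1/H$ gives the usual setting of per-step rewards in $[-1,1]$, with returns divided by the horizon. Terminal rewards are also covered. No relation between different reward functions is assumed.

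We call a function *Lipschitz* if $|f(x)-f(x')|\le\|x-x'\|_\infty$ whenever all coordinates lie in $[-1,1]$. The maximum, the mean and all order statistics are Lipschitz. So is the Softmax set function of GX-Chen et al. (2026), after division by 2.

### 2.1 Planning with non-linear objectives

*State augmentation* appends the accumulated return to the state (Bäuerle and Ott, 2011; Pires et al., 2025). With $m$ reward functions, discretizing the returns gives $(H/\varepsilon)^{O(m)}$ augmented states (see Peng et al., 2025).

*Concave-utility RL* efficiently optimizes concave functions of the state–action occupancy (Hazan et al., 2019). The occupancy determines only expected returns, so it does not determine $\mathcal J$.

*The bandit reduction* treats an entire rollout as one action. It leads to an optimization over as many as $Z^H$ rollouts.

## 3 Optimizing set objectives with a sampled memory

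We want a summary of the past that estimates the return under every reward function. There are two obstacles.

**Too many returns to store.** The vector of running returns has one coordinate per reward function, and it need not lie near a low-dimensional subspace.

**Exploitation of the summary.** A planner will seek out the summary's errors. If we record a fixed subset of time steps, for example, it can behave well at those steps alone.

Sampling resolves the first obstacle. Deciding whether to record a step only after the action is taken resolves the second.

### 3.1 Sampled-memory policies

Fix an integer $k\ge1$ and put $p(z)=\min\{1,k\,b(z)\}$. The **memory** $M$ is a list of at most $3k$ state–action pairs, initially empty. After each action, a fresh coin lands heads with probability $p(z_h)$. On heads, $M$ becomes $M\oplus z_h$, which appends $z_h$ unless the list is full.

A **sampled-memory policy** has the form $\pi(a\mid h,s,M)$. The set $\mathcal M$ of possible memories has at most $(Z+1)^{3k}$ elements. From the final memory we estimate any return by

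$$
\widehat R(M)=\operatorname{clip}_{[-1,1]}\Big(\sum_{z\in M}\frac{R(z)}{p(z)}\Big),
$$

where repeated entries are counted repeatedly and $0/0=0$.

**Lemma 3.1. The memory cannot be exploited.** *Let $R_1,\dots,R_N$ be fixed reward functions. For each $j$, let $(Y_j,M_j)$ be distributed as a rollout and its final memory under some policy, which may observe all past coins. The pairs may be dependent. If $k\ge4\log(2N)$, then*

$$
\mathbb E\max_{j\le N}\big|\widehat R_j(M_j)-R_j(Y_j)\big|\le3\sqrt{\log(2N)/k}.
$$

The estimated returns depend only on the memory, and the pair $(s,M)$ evolves as an MDP. Together these facts give our structural result.

**Theorem 3.2. A sampled memory suffices.** *For every policy $\pi$ and every $k$, there is a sampled-memory policy $\pi'$ such that*

$$
|\mathcal J_f(\pi)-\mathcal J_f(\pi')|\le6\sqrt{\log(2n)/k}
$$

*simultaneously for all $n$, all Lipschitz $f$, and all reward distributions with envelope $b$. In particular, some $\varepsilon$-optimal policy uses $O(\varepsilon^{-2}\log n\log Z)$ bits of memory.*

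The policy $\pi'$ is Markov between consecutive changes of its memory. It therefore switches between Markov policies at most $3k$ times, however long the episode is.

### 3.2 A convergent algorithm for ROSA+Max

Algorithm 1 runs natural policy gradient on the states $(h,s,M)$. Its terminal payoff is the leave-one-out advantage of GX-Chen et al. (2026), evaluated on estimated returns.

> **Algorithm 1. ROSA+Max with a sampled memory**
>
> Let $\pi_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Draw $R\sim\rho$. Run $\pi_t$ independently $n-1$ times, and let $B=\max_{i<n}\widehat R(M_i)$.
> 2. For every $h$ and $z$, independently draw a successor $\sigma_h(z)\sim P(\cdot\mid z)$.
> 3. Set $V(H+1,s,M)=(\widehat R(M)-B)_+$. For $h=H,\dots,1$, every $M$ and every $z=(s,a)$, compute
> $$Q(h,s,M,a)=p(z)V(h+1,\sigma_h(z),M\oplus z)+(1-p(z))V(h+1,\sigma_h(z),M),$$
> $$V(h,s,M)=\textstyle\sum_a\pi_t(a\mid h,s,M)\,Q(h,s,M,a).$$
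> 4. Set $\pi_{t+1}(a\mid h,s,M)\propto\pi_t(a\mid h,s,M)\exp(\eta\,Q(h,s,M,a))$.
>
> Return $\pi_t$ for a uniformly random $t\le T$.

**Theorem 3.3. Global convergence.** *Take*

$$
k=\lceil144\,\varepsilon^{-2}\log(2n)\rceil,\qquad T=\lceil8\,\varepsilon^{-2}n^2H^2\log|\mathcal A|\rceil,\qquad\eta=\sqrt{2\log|\mathcal A|/T}.
$$

*The output $\widehat\pi$ of Algorithm 1 satisfies $\mathbb E\,\mathcal J(\widehat\pi)\ge\mathcal J^*-\varepsilon$. The algorithm draws $T$ reward functions and $O(TH(Z+n))$ transitions, and performs $H^3Z^{O(\varepsilon^{-2}\log n)}$ arithmetic operations.*

The comparison is with all history-dependent policies, and none of the bounds involves the support of $\rho$. By Markov's inequality, running the algorithm at accuracy $\varepsilon/3$ gives an $\varepsilon$-optimal policy with probability at least $2/3$.

### 3.3 The memory size and running time are optimal

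One might hope that a memory designed for a particular $\rho$ could be much smaller. To rule this out, we allow a very general agent. It draws an arbitrary random seed at the start of each rollout, and it holds a register with $W$ possible values. Its action and next register value are arbitrary functions of the seed, the time, the current state and the register. We say that it *uses $\log_2W$ bits of memory*. The seed is free, so every mixture of Markov policies uses zero bits.

**Theorem 3.4. Memory lower bound.** *There are constants $c,C,\varepsilon_0>0$ with the following property. For all $n\ge2$, $\varepsilon\le\varepsilon_0$ and $Z\ge C(\varepsilon^{-2}\log n)^4$, there is an instance with at most $Z$ state–action pairs and $b\equiv1/H$ in which every $\varepsilon$-optimal policy for ROSA+Max uses at least*

$$
c\,\varepsilon^{-2}\log n\,\log Z
$$

*bits of memory.*

This matches Theorem 3.2 in all three parameters. It also shows that conditioning a Markov policy on a latent skill cannot replace memory.

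For running time we use the randomized Gap Exponential Time Hypothesis, or **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $N$ clauses in which each variable occurs at most $D$ times. It asserts that, for some constants $D,\delta,c_*>0$, no randomized $O(2^{c_*N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses. The restriction on occurrences loses no generality, by the reduction of Papadimitriou and Yannakakis (1991).

**Theorem 3.5. Time lower bound.** *Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that, for every fixed $n\ge2$ and $\varepsilon\le\varepsilon_0$, no algorithm running in time $O(Z^{c\,\varepsilon^{-2}\log n})$ finds an $\varepsilon$-optimal policy for ROSA+Max with probability at least $2/3$. This holds even for deterministic MDPs with $H=O(\varepsilon^{-2}\log n)$, $b\equiv1/H$, and $\rho$ uniform on an explicit list of $O_{n,\varepsilon}(\log Z)$ reward functions.*

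Here the returned policy must be executable within the same time bound. The theorem excludes algorithms polynomial in $(Z,H,1/\varepsilon)$ even for $n=2$. It also excludes algorithms polynomial in $(Z,H,n)$ at a small constant accuracy.

## 4 Beyond the max: other objectives and other normalizations

### 4.1 General set functions and multiple objectives

Algorithm 1 uses concavity of ROSA+Max in the distribution of rollouts. Other set functions lack this property, but the sampled memory still makes them tractable.

**Proposition 4.1. General objectives.** *Suppose the MDP is known, $\rho$ is an explicit distribution on $m\ge2$ reward functions, and $f$ and $g$ are efficiently computable Lipschitz functions. Up to factors polynomial in $H$ and the input length, an $\varepsilon$-optimal policy can be found in time*

1. *$Z^{O(\varepsilon^{-4}n^2\log n)}$ for the ROSA criterion $\mathcal J_f$;*
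2. *$Z^{O(\varepsilon^{-2}n\log n)}$ for its sequential variant, in which each rollout may depend on the earlier ones;*
3. *$Z^{O(\varepsilon^{-2}\log m)}$ for the expected scalarized return $\mathbb E\,g(R_1(Y),\dots,R_m(Y))$.*

At fixed accuracy, the third statement replaces the exponential cost of state augmentation by a quasi-polynomial one.

### 4.2 Tractability ends at first moments

The envelope need not hold almost surely. A bound on any moment above the first is enough, which admits Gaussian posteriors.

**Proposition 4.2.** *Fix $\alpha>1$, $n$ and $\varepsilon$. In Assumption 2.1, replace $|R(z)|\le b(z)$ by $(\mathbb E_\rho|R(z)|^\alpha)^{1/\alpha}\le b(z)$. A policy with $\mathbb E\,\mathcal J(\widehat\pi)\ge\mathcal J^*-\varepsilon$ can still be found in time polynomial in $Z$ and $H$.*

At $\alpha=1$, different reward functions can concentrate on entirely different steps, and the problem becomes hard to approximate. The natural baseline is a deterministic Markov policy that maximizes the mean reward. For non-negative rewards it achieves $\mathcal J\ge\mathcal J^*/n$, because a maximum is at most a sum.

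**Theorem 4.3. Mean-reward planning has the optimal ratio.** *For every $n\ge2$ and $\zeta\in(0,1)$, it is NP-hard to approximate $\mathcal J^*$ within a factor $n-\zeta$. This holds for deterministic MDPs and explicit distributions over non-negative reward functions with all returns in $[0,1]$. It is also NP-hard to approximate $\mathcal J^*$ on these instances within some additive constant depending only on $n$.*

These instances satisfy the condition of Proposition 4.2 with $\alpha=1$ and $b=\mathbb E_\rho R$. The threshold $\alpha>1$ is therefore sharp.

## 5 Related work

**Objectives over sets of rollouts.** GX-Chen et al. (2026) introduce ROSA and characterize its optimal policies for one-hot bandit rewards. ReMax (Nishimori et al., 2026) has the same bandit objective and uses it to drive exploration. The closest planning result is that of Poiani et al. (2026), who give a fully polynomial approximation scheme for max@$k$ planning with one reward function and prove that exact planning is hard. Theorem 3.5 shows that no fully polynomial scheme exists for ROSA+Max under Gap-ETH.

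**Non-linear and multi-objective RL.** Peng et al. (2025) approximate expected scalarized returns in time exponential in the number of objectives. Pires et al. (2025) optimize return distributions by state augmentation. Mutti et al. (2023) show that finite-trial objectives can require memory and be NP-hard. Wiltzer et al. (2024) approximate multivariate return distributions with particles, for a fixed policy. Our policies resemble the geometric switching policies of Thakoor et al. (2022), with each new Markov policy chosen from the steps at which the earlier switches occurred.

**Sampling and segmentation.** Replacing an average by a few sampled terms is Maurey's empirical method, which underlies the algorithms of Lipton et al. (2003) and Barman (2015). Choosing $n$ solutions for a population of linear objectives is a segmentation problem (Kleinberg et al., 2004), and Alon and Sudakov (1999) give a sampling-based scheme for the hypercube. These problems involve no stochastic control. Ben-Eliezer and Yogev (2020) use martingales to show that a random sample of a stream remains accurate against an adversary who sees it. Lemma 3.1 is an importance-weighted form of their argument. Our step is to use such a sample as the state of an MDP.

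**Optimization and hardness techniques.** The analysis of Algorithm 1 follows the per-state experts argument of Even-Dar et al. (2009). Grouping clauses is standard in reductions from Gap-ETH (Dinur and Manurangsi, 2018). Theorem 4.3 is in the style of the coverage reduction of Feige (1998), and an analogous factor-two hardness for catalogue segmentation is attributed to an unpublished manuscript of Asodi and Safra.

## 6 Conclusion

We determined the worst-case cost of extending ROSA+Max from bandits to MDPs. At a given set size and accuracy, both the number of memory states and, under Gap-ETH, the planning time scale as $Z^{\Theta(\varepsilon^{-2}\log n)}$. The number of reward functions does not enter. The algorithm is tabular and its constants are large, so we do not propose it as a practical method. The number of remembered steps in Theorem 3.2, however, is independent of the state space, so that theorem also describes a sufficient input for policies with function approximation.

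## References

- N. Alon and B. Sudakov. On two segmentation problems. *Journal of Algorithms*, 1999.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 2011.
- O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
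- I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- A. GX-Chen et al. Using reward uncertainty to induce diverse behaviour in reinforcement learning. arXiv:2606.03962, 2026.
- E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- J. Kleinberg, C. Papadimitriou and P. Raghavan. Segmentation problems. *JACM*, 2004.
- R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- M. Mutti, R. De Santi, P. De Bartolomeis and M. Restelli. Convex reinforcement learning in finite trials. *JMLR*, 2023.
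- S. Nishimori et al. Emergence of exploration in policy gradient reinforcement learning via retrying. arXiv:2606.00151, 2026.
- C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- N. Peng, M. Tian and B. Fain. Multi-objective reinforcement learning with nonlinear preferences: Provable approximation for maximizing expected scalarized return. *AAMAS*, 2025.
- B. Á. Pires et al. Optimizing return distributions with distributional dynamic programming. *JMLR*, 2025.
- R. Poiani, M. Bernasconi and A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- S. Thakoor et al. Generalised policy improvement with geometric policy composition. *ICML*, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
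- H. Wiltzer, J. Farebrother, A. Gretton and M. Rowland. Foundations of multivariate distributional reinforcement learning. *NeurIPS*, 2024.

# APPENDICES

## A Proofs

### A.1 Sampled memory

**Proof of Lemma 3.1.** Fix one reward function and one rollout. Let $\xi_h\in\{0,1\}$ be the coin at step $h$, and let $\mathcal F_h$ contain everything observed up to and including $z_h$, but not $\xi_h$. Define

$$
\Delta_h=R(z_h)\Big(\frac{\xi_h}{p(z_h)}-1\Big),\qquad\Delta=\sum_h\Delta_h,
$$

with $\Delta_h=0$ when $p(z_h)=0$. If $p(z_h)=1$ then also $\Delta_h=0$. In the remaining case $p(z_h)=kb(z_h)$. So in all cases

$$
\mathbb E[\Delta_h\mid\mathcal F_h]=0,\qquad|\Delta_h|\le1/k,\qquad\mathbb E[\Delta_h^2\mid\mathcal F_h]\le b(z_h)/k .
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the process

$$
\exp\Big(\theta\sum_{l\le h}\Delta_l-\frac{\theta^2}{k}\sum_{l\le h}b(z_l)\Big)
$$

is a supermartingale whenever $|\theta|\le k$. Assumption 2.1 then gives $\mathbb Ee^{\theta\Delta}\le e^{\theta^2/k}$.

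Let $\Delta^{(j)}$ be this error for the $j$-th pair, and take $\theta=\sqrt{k\log(2N)}\le k$. By Jensen's inequality,

$$
\mathbb E\max_j|\Delta^{(j)}|\le\frac1\theta\log\sum_j\mathbb E\big[e^{\theta\Delta^{(j)}}+e^{-\theta\Delta^{(j)}}\big]\le2\sqrt{\log(2N)/k}.
$$

It remains to account for a full memory. We have $\mathbb E[e^{\xi_h}\mid\mathcal F_h]\le e^{(e-1)p(z_h)}$ and $\sum_hp(z_h)\le k$. The same supermartingale argument gives

$$
\mathbb P\Big(\sum_h\xi_h>3k\Big)\le e^{(e-4)k}\le e^{-k}.
$$

With at most $3k$ heads, $\widehat R(M)$ is the clipped value of $R(Y)+\Delta$. Its error is then at most $|\Delta|$, since $R(Y)\in[-1,1]$. Otherwise its error is at most 2. Overflow therefore adds at most

$$
2Ne^{-k}\le e^{-3k/4}\le\tfrac12k^{-1/2}\le\sqrt{\log(2N)/k}
$$

to the expected maximum. ∎

For a policy $\pi$, let $\mu_\pi$ be the law of its final memory. For any law $\mu$ on $\mathcal M$, define

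$$
\widehat{\mathcal J}_f(\mu)=\mathbb E_{R\sim\rho}\,\mathbb E_{M_1,\dots,M_n\overset{\text{i.i.d.}}{\sim}\mu}\big[f\big(\widehat R(M_1),\dots,\widehat R(M_n)\big)\big].
$$

Condition on $R$ and apply Lemma 3.1 with $N=n$. For $k\ge4\log(2n)$ and every policy, including those that read the memory, we obtain

$$
|\mathcal J_f(\pi)-\widehat{\mathcal J}_f(\mu_\pi)|\le3\sqrt{\log(2n)/k}.\tag{1}
$$

**Proof of Theorem 3.2.** Run $\pi$ while maintaining a memory. Let $x_h=(h,s_h,M_h)$, where $M_h$ is the memory before step $h$. Define

$$
\pi'(a\mid x)=\mathbb P^\pi(a_h=a\mid x_h=x),
$$

with an arbitrary choice at states of probability zero.

Under either policy, the law of $x_{h+1}$ given the past is the same function of $(x_h,a_h)$. By induction on $h$, the pair $(x_h,a_h)$ has the same law under both policies. Hence $\mu_{\pi'}=\mu_\pi$. The construction does not involve $n$, $f$ or $\rho$.

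If $k\ge4\log(2n)$, apply (1) to both policies. Otherwise the claimed bound exceeds 2, and it holds because any two values of $f$ differ by at most 2. ∎

### A.2 Convergence of Algorithm 1

**Proof of Theorem 3.3.** Fix any policy $\pi$, and let $\pi'$ be the sampled-memory policy constructed above. Write $\mu=\mu_{\pi'}=\mu_\pi$ and $\mu_t=\mu_{\pi_t}$.

*Linearization.* Let $F_{R,\nu}$ be the distribution function of $\widehat R(M)$ when $M\sim\nu$. Then

$$
\widehat{\mathcal J}(\nu)=1-\mathbb E_R\int_{-1}^1F_{R,\nu}(y)^n\,dy .
$$

Define $u_t(M)=\mathbb E(\widehat R(M)-B)_+$, where the expectation is over step 1 of iteration $t$, given $\pi_t$. Given $R$, the variable $B$ has distribution function $F_{R,\mu_t}^{n-1}$. Therefore

$$
\mathbb E_\nu u_t=\mathbb E_R\int_{-1}^1F_{R,\mu_t}(y)^{n-1}\big(1-F_{R,\nu}(y)\big)\,dy .
$$

Convexity gives $v^n-w^n\le nv^{n-1}(v-w)$ for $v,w\ge0$, so

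$$
\widehat{\mathcal J}(\mu)-\widehat{\mathcal J}(\mu_t)\le n\big(\mathbb E_\mu u_t-\mathbb E_{\mu_t}u_t\big).\tag{2}
$$

*Decomposition over states.* Let $\bar Q_t$ be the action-value function of $\pi_t$ in the MDP with states $(h,s,M)$, true transitions and terminal payoff $u_t$. Telescoping the value function of $\pi_t$ along a rollout of $\pi'$ gives

$$
\mathbb E_\mu u_t-\mathbb E_{\mu_t}u_t=\sum_{h=1}^H\mathbb E_{x_h\sim\pi'}\big\langle\bar Q_t(x_h,\cdot),\,\pi'(\cdot\mid x_h)-\pi_t(\cdot\mid x_h)\big\rangle.\tag{3}
$$

Let $Q_t\in[0,2]$ be the table computed in step 3. Given earlier iterations, its expectation is $\bar Q_t$. Indeed, the terminal values have mean $u_t$. The table $V(h+1,\cdot,\cdot)$ depends only on $R$, $B$ and $(\sigma_l)_{l>h}$, so it is independent of $\sigma_h$. The claim follows by backward induction.

*Regret.* At each state $x$, step 4 is the exponential weights algorithm with gains in $[0,2]$. Its regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) holds for every sequence of gains:

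$$
\sum_{t=1}^T\big\langle Q_t(x,\cdot),\,\pi'(\cdot\mid x)-\pi_t(\cdot\mid x)\big\rangle\le\frac{\log|\mathcal A|}\eta+\frac{\eta T}2=\sqrt{2T\log|\mathcal A|}.
$$

The law of $x_h$ under $\pi'$ does not depend on the algorithm's randomness. Taking expectations and using (2) and (3), we get

$$
\widehat{\mathcal J}(\mu)-\frac1T\sum_t\mathbb E\,\widehat{\mathcal J}(\mu_t)\le nH\sqrt{2\log|\mathcal A|/T}\le\varepsilon/2 .
$$

By (1), passing from $\widehat{\mathcal J}$ to $\mathcal J$ costs at most $\varepsilon/4$ for $\pi$ and $\varepsilon/4$ for each $\pi_t$. Since $\pi$ was arbitrary, the guarantee follows.

Each iteration draws one reward function and $O(H(Z+n))$ transitions, and it updates $O(HZ|\mathcal M|)$ table entries. Factors polynomial in $n$ and $1/\varepsilon$ are absorbed into $Z^{O(\varepsilon^{-2}\log n)}$. ∎

### A.3 Rewards that measure repetition

Both lower bounds use the following construction. Each state–action pair *marks* one element of a finite index set, and no rollout marks an index more than twice. Let $w(Y)$ be the vector of mark counts, and let $d(Y)$ be the number of indices marked twice. Then

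$$
\|w(Y)\|_2^2=H+2d(Y)\le2H .
$$

Give each index an independent standard Gaussian, clipped to $[-\lambda,\lambda]$. The reward of a pair is the clipped Gaussian at its mark, divided by $\lambda H$. Assumption 2.1 holds with $b\equiv1/H$.

Let $\gamma_n$ be the expected maximum of $n$ independent standard Gaussians. We use the standard bound $\gamma_n\ge c_0\sqrt{\log n}$ for $n\ge2$, where $c_0>0$ is an absolute constant. Put

$$
\kappa=\frac{\gamma_n\sqrt{2H}}{\lambda H}\ \ge\ \kappa_0:=\frac{c_0}{\lambda}\sqrt{\frac{2\log n}{H}}.
$$

**Lemma A.1.** *For every $\tau>0$ there are $\lambda$ and $C_\tau$ with the following property. If $n\ge2$ and $H\ge C_\tau\log n$, then any fixed rollouts $Y_1,\dots,Y_n$, with $w_i=w(Y_i)$, satisfy*

$$
\frac{\min_{i\ne j}\|w_i-w_j\|_2}{2\sqrt H}-\tau\ \le\ \frac1\kappa\,\mathbb E\max_iR(Y_i)\ \le\ \frac{\max_i\|w_i\|_2}{\sqrt{2H}}+\tau .
$$

**Proof.** Let $G$ be the Gaussian vector before clipping. The Sudakov–Fernique inequality states that if one centred Gaussian vector has mean-square pairwise differences at least those of another, then its expected maximum is at least as large (Vershynin, 2018, Theorem 7.2.11). The $w_i$ are non-negative, so $\|w_i-w_j\|_2^2\le2\max_l\|w_l\|_2^2$. Comparing with independent Gaussians in both directions gives

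$$
\frac{\gamma_n}{\sqrt2}\min_{i\ne j}\|w_i-w_j\|_2\le\mathbb E\max_i\langle w_i,G\rangle\le\gamma_n\max_i\|w_i\|_2 .\tag{4}
$$

Let $E$ be $G$ minus its clipped version. Its coordinates are independent and symmetric, so clipping changes the middle term of (4) by at most $\mathbb E\max_i\langle w_i,E\rangle$.

Let $v=\mathbb E\cosh E_1-1>0$, which tends to zero as $\lambda\to\infty$. The power series of $\cosh$ gives $\mathbb Ee^{\theta E_1}\le e^{v\theta^2}$ for $|\theta|\le1$. The entries of $w_i$ are at most 2, so for $0<\theta\le1/2$,

$$
\mathbb E\max_i\langle w_i,E\rangle\le\frac{\log n}\theta+2v\theta H .
$$

If $H\ge(2/v)\log n$, we may take $\theta=\sqrt{\log n/(2vH)}$. The bound becomes

$$
2\sqrt{2vH\log n}\le(2\sqrt v/c_0)\,\gamma_n\sqrt{2H}.
$$

Choose $\lambda$ so that $2\sqrt v/c_0\le\tau$, and divide (4) by $\gamma_n\sqrt{2H}$. ∎

### A.4 Memory lower bound

**Proof of Theorem 3.4.** Take $\tau=1/100$ in Lemma A.1. Let $H=2\ell$ be the largest even integer for which $\kappa_0\ge25\varepsilon$. For small enough $\varepsilon_0$, we have $H=\Theta(\varepsilon^{-2}\log n)$, $H\ge C_\tau\log n$ and $n^22^{-\ell}\le1/100$. Let $q=\lfloor Z^{1/4}\rfloor$. For large enough $C$, we have $q\ge\max\{\ell,2^{20}\}$.

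*The instance.* The action set is $[q]$. At step $j\le\ell$ the state is $(j,X_j)$, where the $X_j$ are independent and uniform on $[q]$. Every action in this state marks $(j,X_j)$. At step $\ell+j$ the state records only the time, and action $a$ marks $(j,a)$.

There are $\ell q(q+1)\le Z$ state–action pairs. The quantity $d(Y)$ is the number of symbols from the first half that the agent repeats in the second.

*A policy that remembers.* Consider the policy that repeats every symbol. Two independent strings agree in at least $\ell/10$ positions with probability at most $2^\ell q^{-\ell/10}\le2^{-\ell}$. Each disagreement contributes 8 to $\|w_i-w_j\|_2^2$. A union bound over pairs of rollouts and Lemma A.1 give

$$
\mathcal J^*/\kappa\ge\sqrt{9/10}-n^22^{-\ell}-\tau>0.928 .
$$

*Policies that forget.* Suppose the register has $W\le q^{\ell/4}$ values, and fix the seed. The actions in the second half are determined by the register at the end of the first half. They therefore form one of at most $W$ strings, and this collection of strings does not depend on $X$.

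A fixed string agrees with $X$ in at least $\ell/2$ positions with probability at most $2^\ell q^{-\ell/2}$. Hence

$$
\mathbb P\big(d(Y)\ge\ell/2\big)\le W2^\ell q^{-\ell/2}\le2^{-\ell}.
$$

Outside this event, $\|w(Y)\|_2^2\le3\ell$. A union bound over the $n$ rollouts and Lemma A.1 give

$$
\mathcal J(\pi)/\kappa\le\sqrt{3/4}+n2^{-\ell}+\tau<0.887 .
$$

The gap exceeds $\kappa/25\ge\varepsilon$. An $\varepsilon$-optimal policy therefore needs more than $(\ell/4)\log_2q=\Omega(\varepsilon^{-2}\log n\log Z)$ bits. ∎

### A.5 Time lower bound

**Proof of Theorem 3.5.** Let $D,\delta,c_*$ be as in Gap-ETH. Set $\beta=\delta/(4D^3)$, and take $\tau=\beta^2/256$ in Lemma A.1. Let $H$ be the largest even integer for which $\tau\kappa_0\ge2\varepsilon$. For small enough $\varepsilon_0$,

$$
H=\Theta(\varepsilon^{-2}\log n),\qquad H\ge\max\{C_\tau\log n,\ 8/\beta\},\qquad ne^{-\beta^2H/64}\le\tau .
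$$

Put $q=\lceil n^2/\tau\rceil$. These parameters stay fixed as the number of clauses $N$ grows.

*Grouping the clauses.* Assign each clause independently to one of $H$ groups, uniformly at random. With probability $1-o(1)$:

- every group has at most $2N/H$ clauses;
- every two groups share at most $4D^2N/H^2$ variables.

For the second claim, there are at most $3N$ variables, and each is shared by two given groups with probability at most $D^2/H^2$. Moving one clause changes either count by at most 3, so both claims follow from the bounded differences inequality. We abort if either claim fails. If some group is unsatisfiable, we reject the formula.

*The instance.* The state is the time $h\in[H]$. An action at step $h$ consists of a satisfying assignment to the variables of group $h$, together with a *tag* in $[q]$. We duplicate actions so that all states have equally many. Then $Z\le Hq\,2^{6N/H}$.

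To draw a reward function, first form a perfect matching of $[H]$ by repeatedly choosing a uniform pair of unmatched steps. If $h$ is matched to $h'$, an action at $h$ marks the index

$$
\big(\{h,h'\},\ \text{its values on the variables shared by groups }h\text{ and }h',\ \text{its tag}\big).
$$

Then draw clipped Gaussians as in Section A.3. We apply Lemma A.1 conditionally on the matching.

*Satisfiable formulas.* Consider the policy that draws one uniform tag per rollout and plays the restrictions of a satisfying assignment. Every marked index is marked twice, so $\|w\|_2^2=2H$. Rollouts with different tags have orthogonal vectors, and all $n$ tags differ with probability at least $1-\tau$. Thus

$$
\mathcal J^*\ge(1-2\tau)\kappa .
$$

*Formulas far from satisfiable.* Fix a rollout. Call a variable *disputed* if two steps assign it different values, and say that those two steps *conflict*.

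Give each undisputed variable its common value, and set the others arbitrarily. Every violated clause contains a disputed variable, so there are at least $\delta N/D$ disputed variables. Each conflicting pair of steps accounts for at most $4D^2N/H^2$ of them. Hence at least $\beta H^2$ pairs conflict.

Consider the first $I=\lfloor\beta H/4\rfloor\ge\beta H/8$ draws of the matching. Before each draw, at least $\beta H^2-2IH\ge\beta H^2/2$ conflicting pairs remain, out of fewer than $H^2/2$ pairs. The number of conflicting pairs drawn therefore stochastically dominates $\mathrm{Binom}(I,\beta)$. By the Chernoff bound, it is at least $\beta^2H/16$ except with probability at most $e^{-\beta^2H/64}$.

A conflicting pair produces no double mark. Outside the exceptional event, we thus have $\|w\|_2^2\le2H(1-\beta^2/16)$, which implies $\|w\|_2/\sqrt{2H}\le1-8\tau$. For any $n$ fixed rollouts, a union bound and Lemma A.1 give $\mathbb E\max_iR(Y_i)\le(1-6\tau)\kappa$. Consequently

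$$
\mathcal J^*\le(1-6\tau)\kappa .
$$

The two cases differ by at least $4\tau\kappa\ge8\varepsilon$.

*An explicit list of rewards.* There are at most $Z^{nH}$ tuples of rollouts. Replace $\rho$ by the empirical distribution of $O(nH\varepsilon^{-2}\log Z)$ draws. By Hoeffding's inequality and a union bound, with probability at least $0.99$ this changes the value of every tuple by at most $\varepsilon/2$. Generating the clipped Gaussians to a fixed finite precision costs at most another $\varepsilon/2$. The value of every policy therefore changes by at most $\varepsilon$.

*The contradiction.* Run the supposed planner, and estimate the value of its output to within $\varepsilon$ using $O(\varepsilon^{-2})$ simulated sets of rollouts. When all random steps succeed, the estimate is at least $(1-2\tau)\kappa-3\varepsilon$ in the satisfiable case. It is at most $(1-6\tau)\kappa+2\varepsilon$ in the other case. These ranges are disjoint, so a constant number of repetitions decides the gap problem.

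The total time is

$$
\operatorname{poly}(N)\,Z^{c\varepsilon^{-2}\log n+O(1)}\le\operatorname{poly}(N)\,2^{O(c+1/H)N}.
$$

The constant in the last exponent is independent of $n$ and $\varepsilon$. For small enough $c$ and $\varepsilon_0$, the time is $O(2^{c_*N})$, contradicting Gap-ETH. ∎

### A.6 General objectives

**Proof of Proposition 4.1.** *Part 1.* Take $k$ as in Theorem 3.3. By (1), it suffices to maximize $\widehat{\mathcal J}_f$ to within $\varepsilon/2$ over achievable laws of the final memory. These laws are described by the linear occupancy constraints of the MDP on $(h,s,M)$, and a policy can be read off from any feasible occupancy. Define

$$
\operatorname{dist}(\mu,\nu)=\mathbb E_R\int_{-1}^1|F_{R,\mu}(y)-F_{R,\nu}(y)|\,dy .
$$

For each $R$, couple each of the $n$ arguments of $f$ through its quantile function. This shows that

$$
|\widehat{\mathcal J}_f(\mu)-\widehat{\mathcal J}_f(\nu)|\le n\operatorname{dist}(\mu,\nu).
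$$

Let $\mu^*$ be an optimal achievable law, and put $L=\lceil16n^2/\varepsilon^2\rceil$. An empirical distribution function of $L$ samples has pointwise standard deviation at most $1/(2\sqrt L)$. Hence some empirical law $\nu^*$ of $L$ memories satisfies $\operatorname{dist}(\nu^*,\mu^*)\le L^{-1/2}$.

Enumerate all empirical laws $\nu$ of $L$ memories. There are at most $|\mathcal M|^L$. For each, find an achievable law closest to it. This is a linear program, since the distribution functions have finitely many steps and are linear in the law.

The law found for $\nu^*$ is within distance $2L^{-1/2}$ of $\mu^*$, so it loses at most $2n/\sqrt L\le\varepsilon/2$. Evaluate every candidate by summing over $\mathcal M^n$, and return the best. The time is $|\mathcal M|^{O(L)}$ up to polynomial factors.

*Part 2.* Keep a separate memory for each rollout, with the same $k$. Backward induction on the time, the state and the $n$ memories maximizes the expectation of

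$$
\mathbb E_Rf\big(\widehat R(M_1),\dots,\widehat R(M_n)\big)
$$

over all sequential policies. Each rollout is marginally generated by a randomized policy, with the earlier rollouts serving as its randomness. Lemma 3.1 therefore bounds the difference between the estimated and true objectives by $\varepsilon/4$ for every policy. The computed policy is thus $\varepsilon$-optimal.

*Part 3.* Take $k=\lceil36\varepsilon^{-2}\log(2m)\rceil$, and run backward induction with terminal payoff $g(\widehat R_1(M),\dots,\widehat R_m(M))$. Apply Lemma 3.1 to the $m$ reward functions and a single rollout. The estimated and true objectives differ by at most $\varepsilon/2$ for every policy, so the computed policy is $\varepsilon$-optimal. ∎

### A.7 Other normalizations

**Proof of Proposition 4.2.** Put $\lambda=(4n/\varepsilon)^{1/(\alpha-1)}$, and let $R'(z)$ be $R(z)$ clipped to $[-\lambda b(z),\lambda b(z)]$. The moment bound gives

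$$
\mathbb E|R(z)-R'(z)|\le\lambda^{1-\alpha}b(z).
$$

Rollouts are independent of $R$, so clipping changes the value of any policy by at most $n\lambda^{1-\alpha}=\varepsilon/4$. The rewards $R'/\lambda$ satisfy Assumption 2.1. Apply Theorem 3.3 to them with accuracy $\varepsilon/(2\lambda)$. ∎

**Proof of Theorem 4.3.** A projection game consists of a bipartite graph with sides $U$ and $V$, label sets $\Sigma$ and $\Gamma$, and a map $\varphi_e:\Sigma\to\Gamma$ for each edge $e$. An edge is satisfied if $\varphi_e$ sends the label of its left endpoint to that of its right endpoint. For every $\delta>0$ there are constant-size label sets for which it is NP-hard to distinguish satisfiable games from games in which every labelling satisfies at most a $\delta$ fraction of the edges (Arora et al., 1998; Raz, 1998). Fix a large integer $q$ and take $\delta=1/(nq^4)$.

*The instance.* The MDP visits the vertices of $U$ in order. At each vertex the agent chooses a label $\sigma\in\Sigma$ and a tag $t\in[q]$.

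To draw a reward function, choose $v\in V$ with probability proportional to its degree. Then choose $B\subseteq\Gamma\times[q]$ by including each element independently with probability $1/q$. Set

$$
R\big(u,(\sigma,t)\big)=\frac1{\deg v}\sum_{e=(u,v)}\mathbf 1\big[(\varphi_e(\sigma),t)\in B\big].
$$

There are polynomially many reward functions, and all returns lie in $[0,1]$.

*Satisfiable games.* Play a satisfying labelling with one uniform tag per rollout. When the tags are distinct, the $n$ returns are independent $\mathrm{Bernoulli}(1/q)$ variables. Therefore

$$
\mathcal J^*\ge\Big(1-\frac{n^2}q\Big)\Big(1-\big(1-\tfrac1q\big)^n\Big)\ge\frac nq\Big(1-\frac{n^2}q\Big)\Big(1-\frac nq\Big).
$$

*Games of value at most $\delta$.* Fix a rollout. Let $\nu_v$ be the distribution of the projected label and tag along a uniform edge at $v$, so that $R(Y)=\nu_v(B)$. Given $v$, this has mean $1/q$ and variance at most

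$$
\sum_x\nu_v(x)^2\le\max_x\nu_v(x).
$$

Giving each $v$ its most frequent projected label satisfies at least a fraction $\mathbb E_v\max_x\nu_v(x)$ of the edges, so this quantity is at most $\delta$. For any $n$ rollouts,

$$
\mathbb E\max_iR(Y_i)\le\frac1q+\Big(\sum_i\mathbb E\big(R(Y_i)-\tfrac1q\big)^2\Big)^{1/2}\le\frac1q+\sqrt{n\delta}=\frac1q\Big(1+\frac1q\Big).
$$

The ratio between the two cases tends to $n$ as $q\to\infty$, which proves the first claim. For any fixed, sufficiently large $q$, their difference is a positive constant, which proves the second. ∎
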